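# Tighter Lower Bounds on Local Optimums in the K-Means Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

*A run of the $k$-means algorithm can be abandoned once its final cost is known to exceed the best cost found so far. Zhang, Dai and Tung gave a test which confines all future centers to within distance $\Delta$ of the current ones, and showed that the cost on $n$ points can then fall by at most $n\Delta^2$. We improve both the bound and the test. Under their hypothesis, the cost falls by at most $n_{\min}\Delta^2/4$, where $n_{\min}\le n/k$ is the smallest cluster size, and the constant is sharp. We then give a new test and lower bound, valid on every data set. On large samples from a smooth, compactly supported density, they take the time of $O(1)$ iterations, succeed near every local optimum of the expected cost with positive definite Hessian, and determine the remaining decrease up to a factor $1+\epsilon$ and an additive $O(\log^2 n/n)$. When a condition number of the cluster boundaries is bounded, the sample size required is polynomial in $k$, the dimension, $1/\epsilon$ and the regularity parameters. For two spherical Gaussians at a fixed distance in high dimension, we prove that the new test succeeds where the earlier one fails.*

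## 1 Introduction

The $k$-means algorithm [13] clusters $n$ points in $\mathbb R^d$ by alternately assigning points to their nearest centers and moving each center to the mean of its points. Its outcome depends on the initial centers, so it is usually run many times. Work spent on finishing an inferior run is wasted.

Zhang, Dai and Tung [18] showed how to recognize such a run in two steps. They first certify a *maximal region* of radius $\Delta$ which the centers can never leave. They then deduce that the cost will fall by at most $n\Delta^2$. Both steps lose something. The bound charges the radius to every point. The test lets the centers move in the worst direction for each point separately, which is especially costly in high dimension.

We remove the first loss in Theorem 1. Under the same hypothesis, the bound $n\Delta^2$ becomes $n_{\min}\Delta^2/4$. This gains a factor of at least $4k$, and the constant cannot be lowered.

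Our main result addresses the second loss. From moments of the points near cluster boundaries, we construct a quadratic function that lies below the cost throughout a region. This gives a test and a lower bound $\beta$ that are correct for all data (Theorem 2). Suppose now that the data are a large sample from a smooth, compactly supported density, and that the centers lie in a fixed small neighborhood of a nondegenerate local optimum of the expected cost. Then, with high probability, the test succeeds in $O(nkd)$ time and

$$0\le \text{final cost}-\beta\le \epsilon\,(\text{current cost}-\text{final cost})+O(\log^2n/n).$$

No margin between clusters is assumed, and the optimum need not be global. Theorem 3 gives the nonasymptotic statement, in which all parameters enter polynomially except one condition number $\kappa$. For two equally weighted spherical Gaussians at any fixed distance, $\kappa$ does not grow with $d$. Near their optimal centers, for large $d$ and polynomially large $n$, the new test succeeds once an iteration moves the centers by $1/\mathrm{poly}(d,\log n)$. The test of [18] fails until this movement is $O(d\log n/n)$ (Theorem 4).

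Section 2 fixes notation and explains the idea. Section 3 proves the bounds, and Section 4 turns them into algorithms. Section 5 analyzes them on random data. Section 6 discusses related work, and Section 7 concludes.

## 2 Problem and Intuition

Let $P$ be a multiset of $n\ge3$ points in $\mathbb R^d$, and let $k\ge2$. A center set is a vector $M=(m_1,\dots,m_k)\in\mathbb R^{kd}$, with cost $C(M)=\sum_{p\in P}\min_i\|p-m_i\|^2$. Displacements are written $U=(u_1,\dots,u_k)$, and $u_{ij}=(u_i,u_j)$. We put $x_+=\max(x,0)$ and

$$R(M,\Delta)=\{M+U:\ \|u_i\|\le\Delta\text{ for all }i\}.$$

### 2.1 K-Means Algorithm

Let $L_i$ consist of the points nearest to $m_i$, with ties going to the lowest index. Put $n_i=|L_i|$, $b_i=\sum_{p\in L_i}(p-m_i)$ and $b=b(M)=(b_1,\dots,b_k)$. An iteration moves $m_i$ by $b_i/n_i$, or leaves it in place if $n_i=0$. Let $\mathrm{step}(M)$ be the longest of these moves, so that $\|b\|\le n\,\mathrm{step}(M)$.

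The run from $M$ ends at a center set $M_\infty$ with $b(M_\infty)=0$. We seek an upper bound on

$$\mathrm{drop}(M)=C(M)-C(M_\infty).$$

Keeping the assignment fixed gives, for every $U$,

$$C(M+U)\le C(M)-2\langle b,U\rangle+\sum_i n_i\|u_i\|^2. \tag{1}$$

Taking $u_i=b_i/n$ shows that the minimum of the right side, which the next iteration attains, is at most $C(M)-\|b\|^2/n$. Hence $\mathrm{drop}(M)\ge\|b\|^2/n$.

### 2.2 Local Optimums and Boundary Points

The slack in (1) is the saving from reassigning points near cluster boundaries. For one point, this saving is essentially a hinge function of $U$. If the points are spread evenly across a boundary, the hinges add up to nearly a quadratic function. The difficulty is to verify this for all $U$ without searching a $kd$-dimensional region. We will bound each hinge by a polynomial, chosen so that its intermediate terms cancel across the boundary. The extent of the cancellation can be measured on the data.

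## 3 Maximal Region and Lower Bound

### 3.1 The Sharp Bound for the Original Test

A closed set containing $M$ is a *maximal region* for $M$ if the cost exceeds $C(M)$ everywhere on its boundary.

**Lemma 1** ([18]) *The run from $M$ never leaves a maximal region for $M$.*

*Proof:* By (1), the cost on the segment between two consecutive iterates is at most the cost of the first. So the polygonal path through the iterates cannot meet the boundary. $\square$

To state the test of [18], suppose the centers of $M$ are the means of a partition of $P$ into $k$ nonempty parts, such as the assignment of the previous iteration. Let $n_{\min}$ be the size of its smallest part. Let $d_1(p)$ be the distance from $p$ to the center of its part, and $d'(p)$ the distance to the nearest other center. Define

$$y_p(r)=\big((d_1(p)+r)^2-(d'(p)-r)_+^2\big)_+,\qquad f(r)=n_{\min}r^2-\sum_{p}\big(y_p(r)-y_p(0)\big).$$

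This is the incremental function of [18]: in their notation the summand is $Y(p)-X(p)$ on $P_1$, $Z(p)$ on $P_2$, and zero elsewhere. Their Theorems 2 and 3 say that if $f(\Delta)>0$, then $R(M,\Delta)$ is a maximal region and $\mathrm{drop}(M)\le n\Delta^2$.

**Theorem 1** *If $\Delta>0$ and $f(\Delta)>0$, then*

$$C(M_\infty)\ \ge\ C(M)+\min_{0\le r\le\Delta}f(r)\ \ge\ C(M)-\tfrac14 n_{\min}\Delta^2 .$$

*For every $k\ge2$ the constant $1/4$ is best possible, even on the line.*

*Proof:* Let $r=\max_i\|u_i\|$. Moving the centers by $U$ raises the cost of the given partition by at least $n_{\min}r^2$. Reassigning $p$ saves exactly $y_p(0)$ before the move and at most $y_p(r)$ after it. Thus $C(M+U)\ge C(M)+f(r)$, as in [18], and Lemma 1 gives the first inequality.

The expression inside the outer positive part in $y_p$ has the nondecreasing derivative $2d_1(p)+2\max(r,d'(p))$. So $n_{\min}r^2-f(r)$ is convex. It vanishes at $0$ and is below $n_{\min}\Delta^2$ at $\Delta$. Therefore $f(r)\ge n_{\min}r(r-\Delta)\ge-n_{\min}\Delta^2/4$ on $[0,\Delta]$.

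For sharpness, let $q\ge5$. Place $q-1$ points at $0$, one at $q$, and $q$ at $q+1$. From the centers $(q,q+1)$, one iteration gives $M=(1,q+1)$ with $n_{\min}=q$. For $1\le r\le q/2$ we have $f(r)=(q-1)r(r-2)-1$, so $\Delta=2+1/(q-1)$ passes the test. Since $C(M)=q$ and $C(M_\infty)<1$, the ratio $\mathrm{drop}(M)/(n_{\min}\Delta^2)$ tends to $1/4$. For $k>2$, add $k-2$ distant groups of $q$ coincident points, each with its own center. $\square$

### 3.2 A Quadratic Lower Model

Fix $\Delta>0$, an even integer $D\ge6$ and a power of two $\Lambda\ge2$. For an arbitrary center set $M$, define

$$s_{ij}(x)=\tfrac12\big(\|x-m_j\|^2-\|x-m_i\|^2\big),\qquad a_{ij}(x)=(x-m_i,\ m_j-x)\in\mathbb R^{2d}.$$

Put $r_0=\max_{p,i}\|p-m_i\|$ and $w=\Lambda\Delta(r_0+\Delta)$. For $i<j$, the *layer* $P_{ij}$ consists of the points of $L_i\cup L_j$ with $|s_{ij}(p)|\le w$. Let $N=\sum_{i<j}|P_{ij}|$, and let $N'$ count the points lying in more than one layer. With $\mathrm{sgn}(0)=1$, set

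$$g(s,t)=|s+t|-|s|-\mathrm{sgn}(s)\,t,\qquad G_{ij}(v)=\sum_{p\in P_{ij}}g\big(s_{ij}(p),\langle a_{ij}(p),v\rangle\big).$$

Thus $g=2(-s-t)_+$ for $s\ge0$ and $g=2(s+t)_+$ for $s<0$.

**Lemma 2** *If $M+U\in R(M,\Delta)$, then*

$$C(M+U)=C(M)-2\langle b,U\rangle+\sum_in_i\|u_i\|^2-\sum_{i<j}G_{ij}(u_{ij})+\mathrm{err},$$

*where $-N\Delta^2\le \mathrm{err}\le N\Delta^2+4kr_0\Delta N'$.*

*Proof:* Let $p\in L_i\cup L_j$, $s=s_{ij}(p)$ and $t=\langle a_{ij}(p),u_{ij}\rangle$. Then $|t|\le2r_0\Delta$ and

$$\|p-m_j-u_j\|^2-\|p-m_i-u_i\|^2=2(s+t)+\|u_j\|^2-\|u_i\|^2 .$$

If $|s|>w$, switching $p$ between these two centers saves nothing. Otherwise the positive part of the saving is within $\Delta^2$ of $g(s,t)\in[0,4r_0\Delta]$. The slack in (1) counts the largest saving of each point. Replacing the largest value of $g$ by the sum over its layers affects only $N'$ points, and adds between $0$ and $4kr_0\Delta$ for each. $\square$

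The next lemma uses Fourier mollification followed by Taylor expansion, a technique from [5, 9]. Its purpose here is the cancellation in (ii).

**Lemma 3** *There are explicit right-continuous functions $c_0,\dots,c_D$ with $g(s,t)\le\sum_{r=0}^Dc_r(s)t^r$ for all real $s,t$, such that, with absolute constants,*

*(i) $|c_r(s)|=O(1/(1+s^2))$, and $c_r$ has total variation $O(1)$;*

*(ii) $\int c_2=1$, and $\int c_r=0$ for $r\notin\{0,2,D\}$;*

*(iii) $c_D\ge0$ and $\int c_D\le(O(1)/D)^D$.*

*Proof:* The function $\varphi(x)=\frac3{8\pi}\big(\frac{\sin(x/4)}{x/4}\big)^4$ is an even probability density. It equals $\frac3{8\pi}\int\chi(z)e^{\mathrm ixz}dz$, where $\chi$ is the density of a sum of four independent uniform variables on $[-\frac14,\frac14]$. This $\chi$ is $C^2$, is supported on $[-1,1]$, and has $\|\chi'\|_1\le4$ and $\|\chi''\|_1\le16$. Two integrations by parts give

$$(1+x^2)|\varphi^{(r)}(x)|\le\tfrac18\big(\|z^r\chi\|_1+\|(z^r\chi)''\|_1\big)\le (r+5)^2/8. \tag{2}$$

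Let $\psi(x)=\int|x-y|\varphi(y)\,dy$. Then $\psi(x)\ge|x|$ and $\psi''=2\varphi$. Expand $\psi(s+t)$ about $s$ to degree $D-3$. We have $1+s^2\le2(1+(s+y)^2)(1+y^2)$ for all $y$, and $t^{D-2}(1+t^2)\le2(1+t^D)$. So by (2) the Lagrange remainder is at most

$$\vartheta\,\frac{1+t^D}{1+s^2},\qquad \vartheta=\frac{(D+1)^2}{(D-2)!}.$$

The required inequality therefore holds with

$$c_0=\psi-|s|+\frac{\vartheta}{1+s^2},\quad c_1=\psi'-\mathrm{sgn},\quad c_r=\frac{\psi^{(r)}}{r!}\ \ (2\le r\le D-3),\quad c_D=\frac{\vartheta}{1+s^2},$$

and $c_{D-2}=c_{D-1}=0$.

For $s\ge0$, the functions $\psi(s)-s=2\int_s^\infty(y-s)\varphi(y)dy$ and $c_1(s)=-2\int_s^\infty\varphi$ are monotone and $O(1/(1+s^2))$. Symmetry and (2) now give (i). For (ii), $c_1$ is odd away from $0$, $c_2=\varphi$, and the derivatives of $\varphi$ integrate to zero. Finally, $\int c_D=\pi\vartheta$ gives (iii). $\square$

For a symmetric tensor $T$ of order $r$, write $T[v]=\langle T,v^{\otimes r}\rangle$. For order $D$, let $\mathrm{sos}(T)$ be the infimum of $\lambda_{\max}(X)$ over symmetric matrices $X$ satisfying $(v^{\otimes D/2})^\top Xv^{\otimes D/2}=T[v]$ for all $v$. This is the usual sum-of-squares relaxation, a semidefinite program. It is sublinear, is at most the Frobenius norm $\|T\|_F$, and satisfies $T[v]\le\mathrm{sos}(T)\|v\|^D$. Also, $\mathrm{sos}(T)\le\lambda$ whenever $\lambda\|v\|^D-T[v]$ is a sum of squares.

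Fix a layer and omit its indices. For $h,\rho>0$ define

$$Q=\frac1{2w}\sum_{p\in P_{ij}}a(p)a(p)^\top,\qquad T_r=\frac1h\sum_{p\in P_{ij}}c_r\big(s(p)/h\big)\,a(p)^{\otimes r},$$

$$E(h,\rho)=\rho^2\|T_2-Q\|_F+\sum_{0\le r<D,\ r\ne2}h^{2-r}\rho^r\|T_r\|_F+h^{2-D}\rho^D\,\mathrm{sos}(T_D),$$

$$\eta=4\max_\rho\min_h E(h,\rho)/\rho^2 .$$

Here $\rho$ ranges over $2\Delta,\Delta,\Delta/2,\dots,2\Delta/\Lambda$, and $h/\rho$ over the powers of two in $[1/\Lambda,\Lambda]$. Define symmetric matrices $\hat H,A$ and a number $\tau\ge0$ by

$$U^\top\hat HU=\sum_in_i\|u_i\|^2-\sum_{i<j}u_{ij}^\top Q_{ij}u_{ij},\qquad U^\top AU=U^\top\hat HU-\sum_{i<j}\eta_{ij}\|u_{ij}\|^2,$$

$$\tau=\Delta^2\Big(N+\Lambda^{-2}\sum_{i<j}\eta_{ij}\Big).$$

**Lemma 4** *If $M+U\in R(M,\Delta)$, then $C(M+U)\ge C(M)-2\langle b,U\rangle+U^\top AU-\tau$.*

*Proof:* Since $g(s,t)=h\,g(s/h,t/h)$, Lemma 3 gives $G(v)\le\sum_rh^{2-r}T_r[v]$. Hence $G(v)\le v^\top Qv+E(h,\rho)$ for every $h$ whenever $\|v\|\le\rho$. For $\|v\|\le2\Delta$, the smallest listed $\rho\ge\|v\|$ has $\rho^2\le4(\|v\|^2+\Delta^2/\Lambda^2)$. So

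$$G(v)\le v^\top Qv+\eta\,(\|v\|^2+\Delta^2/\Lambda^2).$$

Substitute this into Lemma 2. $\square$

### 3.3 Bounding the Local Optimum

The model is most accurate near the center set at which it is built. We therefore allow that center set to differ from the current one.

**Theorem 2** *Let $P$ be any data set and let $M\in R(Z,\Delta)$. Compute $b,A,\tau$ at $Z$. If*

$$\lambda_{\min}(A)\Delta^2-2\|b\|\Delta-\tau>\big(C(M)-C(Z)\big)_+, \tag{3}$$

*then $R(Z,\Delta)$ is a maximal region for $M$, and*

$$C(M_\infty)\ge\beta:=C(Z)-b^\top A^{-1}b-\tau .$$

*Proof:* By (3), $A$ is positive definite and $\lambda_{\min}(A)r^2-2\|b\|r$ increases for $r\ge\Delta$. A boundary point $Z+U$ has $\|U\|\ge\Delta$, so Lemma 4 gives $C(Z+U)>C(M)$. By Lemma 1, $M_\infty\in R(Z,\Delta)$. Lemma 4 thus applies to $M_\infty$, and the minimum of its right side is $\beta$. $\square$

## 4 Algorithms

### 4.1 Bound Algorithm

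Algorithm 1 obtains $Z$ from one Newton step. Its parameters are $D$ and a number $K\ge\max(k,d,D)$. We take $\Lambda$ to be the least power of two that is at least $K^{\gamma_2D}$, for a large absolute constant $\gamma_2$. This constant is chosen last, so that every factor $K^{O(D)}$ occurring below is at most $\Lambda^{1/4}$.

---

**Algorithm 1 MomentBound** (data set $P$, center set $M$)

1. Set $\Delta=\max\big(20K\|b(M)\|/n,\ \Lambda^6\log n/n\big)$.
2. Find the layers at $M$. If $N>n/\Lambda^2$, return $0$.
3. Compute $\hat H$ at $M$. If it is not positive definite, return $0$.
4. Set $Z=M+\hat H^{-1}b(M)$. If $M\notin R(Z,\Delta)$, return $0$.
5. Find the layers at $Z$. If $N>n/\Lambda^2$, return $0$.
6. Compute $b,A,\tau$ at $Z$. Return $\beta$ if (3) holds, and $0$ otherwise.

---

By Theorem 2, the output is always a lower bound on $C(M_\infty)$.

We count real arithmetic and evaluations of the $c_r$ at unit cost. By polarization, a symmetric tensor of order at most $D$ on $\mathbb R^{2d}$ satisfies

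$$\|T\|_F\le K^{O(D)}\max_{\|v\|=1}|T[v]|. \tag{4}$$

As $T_D[v]\ge0$, the value $\mathrm{sos}(T_D)$ lies between $K^{-O(D)}\|T_D\|_F$ and $\|T_D\|_F$. Semidefinite programming thus finds an upper bound within a factor of two in time $K^{O(D)}$, and all our proofs allow this substitution.

Distances and layers take $O(nkd)$ time, and the remaining work takes $(N+k^2)K^{O(D)}\log^2\Lambda$. For $n\ge\Lambda^{13}$ the total is therefore $O(nkd)$ on every input.

### 4.2 Accelerated K-Means Algorithm

After an iteration, take the larger of the bounds from Theorem 1 and Algorithm 1, and abandon the run if it reaches the best cost already found. The best cost over all runs is unchanged. Whenever the bound of [18] allows a run to be abandoned, so does this one.

## 5 Analysis on Random Data

### 5.1 Setup

Let $P$ be an independent sample from a density $\omega$. Call $\omega$ *$K$-smooth* if it is $C^2$ on $\mathbb R^d$, vanishes for $\|x\|>K$, and satisfies $\int\|\nabla\omega\|\le K$ and $\int\|\nabla^2\omega\|\le K$. Call $M$ *spread* if $\|m_i\|\le K$ and $\|m_i-m_j\|\ge1/K$ for all $i\ne j$.

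Let $V_i$ be the closed Voronoi cell of $m_i$. Let $\nu_{ij}$ be the measure on the face $V_i\cap V_j$ with surface density $\omega/\|m_i-m_j\|$. Define $H=H(M)$ by

$$U^\top HU=\sum_i\Pr(V_i)\|u_i\|^2-\sum_{i<j}\int\langle a_{ij},u_{ij}\rangle^2\,d\nu_{ij}.$$

This is half the Hessian of the expected cost of one point, studied by Pollard [16]. We use only the formula. Note that $H\preceq I$.

A spread $M$ is *$(K,\kappa)$-regular* if $H\succeq I/K$ and there are $\mu_{ij}\ge0$ and $\sigma_{ij}\in[1/K,K]$ such that, for all unit $v$ and all $U$,

$$\int \exp\big(\langle a_{ij},v\rangle^2/\sigma_{ij}^2\big)\,d\nu_{ij}\le\mu_{ij},\qquad \sum_{i<j}\mu_{ij}\sigma_{ij}^2\|u_{ij}\|^2\le\kappa\,U^\top HU. \tag{5}$$

The condition number $\kappa$ compares the spread of the boundaries in a single direction with the curvature of the cost. It need not grow with $d$.

We use two published results.

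**Fact 1** (Vapnik and Chervonenkis; see [1, Theorem 5.1]) *Suppose a class of sets cuts at most $\mathcal S$ subsets out of any $2n$ points, and let $\xi=4\log(8n\mathcal S)/n$. With probability at least $1-1/n$, every set $B$ in the class satisfies $\big||P\cap B|/n-\Pr(B)\big|\le\sqrt{\xi\Pr(B)}+\xi$.*

**Fact 2** (Diakonikolas, Hopkins, Pensia and Tiegel [4, Theorem 1.6]) *There is an absolute constant $\gamma$ with the following property. If a centered random vector $X$ has $\mathbb E\exp(\langle X,v\rangle^2/\sigma^2)\le2$ for all unit $v$, then $(\gamma\sigma\sqrt D)^D\|v\|^D-\mathbb E\langle X,v\rangle^D$ is a sum of squares for every even $D$.*

### 5.2 Results on Smooth Densities

In Lemmas 5–7, $\omega$ is $K$-smooth, $M$ is spread, and

$$\Lambda^6\log n/n\le\Delta\le\Lambda^{-6}. \tag{6}$$

We assume the event of Fact 1 for intersections of at most $k+1$ open or closed halfspaces, including the empty set and the whole space. Here $\xi=O(kd\log n/n)$. This one event covers all $M$ and $\Delta$. Since $1/(2K)\le r_0\le2K$, we have

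$$\Lambda\Delta/(2K)\le w\le3K\Lambda\Delta,\qquad K^{O(1)}\big(w^2+\sqrt{\xi w}+\xi\big)\le\Lambda^{-3}w. \tag{7}$$

For a fixed pair $i<j$, let $\bar x$ be the projection of $x$ onto the bisector $\{s_{ij}=0\}$. If $|s_{ij}(x)|\le w$, then $\|x-\bar x\|\le Kw$.

**Lemma 5** *We have $N'\le n\Lambda^{-3}w$. For every interval $J\subseteq[-w,w]$ and halfspace $B$,*

$$\Big|\tfrac1n\#\{p\in P_{ij}:\ s_{ij}(p)\in J,\ \bar p\in B\}-|J|\,\nu_{ij}(B)\Big|\le\Lambda^{-3}w .$$

*Moreover, $\nu_{ij}$ has mass at most $K^2$, and $N\le n\Lambda^{-4}$.*

*Proof:* Integrating the derivatives of $\omega$ shows that $\omega$ and each of its unit directional derivatives have absolute integral at most $K$ over any hyperplane. It also shows that every two-dimensional orthogonal marginal has density at most $K$. In particular, $\nu_{ij}$ has mass at most $K^2$.

Call $x$ a *junction point* if $|s_{ij}(x)|,|s_{il}(x)|\le3K^2w$ for some distinct $i,j,l$. Fix such indices. Put $\ell=\|m_j-m_i\|$ and write $m_l-m_i=t(m_j-m_i)+z$ with $z\perp m_j-m_i$. Then $|t|\le2K^2$ and

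$$s_{il}(x)-t\,s_{ij}(x)=\tfrac12t(t-1)\ell^2+\tfrac12\|z\|^2-\langle x-m_i,z\rangle .$$

Suppose $\|z\|\le1/(48K^3)$. Then $|t|\ell$ and $|t-1|\ell$ are at least $1/(2K)$, so the right side has absolute value at least $1/(16K^2)$ on the support of $\omega$. This exceeds $(1+2K^2)3K^2w$, and the triple has no junction points there. For larger $\|z\|$, its junction points project to a parallelogram of area $(6K^2w)^2/(\ell\|z\|)$, and so have probability at most $K^{O(1)}w^2$. Applying Fact 1 to each triple, the fraction of junction points in $P$ is at most $K^{O(1)}(w^2+\xi)$. By (7), this bounds $N'$.

Now let $p$ be a non-junction point with $|s_{ij}(p)|\le w$. For every $l\ne i,j$, the numbers $s_{il}(p)$, $s_{jl}(p)$ and $s_{il}(\bar p)$ have the same nonzero sign. Hence $p\in P_{ij}$ exactly when $\bar p\in V_i\cap V_j$. Apart from junction points, we are therefore counting the points in the prism

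$$\{x:\ s_{ij}(x)\in J,\ \bar x\in V_i\cap V_j\cap B\},$$

an intersection of at most $k+1$ halfspaces. With $\theta=(m_i-m_j)/\ell$, its probability is

$$\int_J\int_{V_i\cap V_j\cap B}\ell^{-1}\omega(y+s\theta/\ell)\,dy\,ds ,$$

which is within $2K^3w^2$ of $|J|\nu_{ij}(B)$. Fact 1 and (7) give the stated estimate. Taking $J=[-w,w]$ and $B=\mathbb R^d$ bounds $N$. $\square$

Put $\zeta=\Lambda^{-1/2}$. For a fixed layer, let $S_r=\int a^{\otimes r}d\nu$.

**Lemma 6** *(a) For every listed $\rho$, every $h\in[\rho/K^2,K\rho]$ and $0\le r\le D$, both $\|T_r/n-(\int c_r)S_r\|_F$ and $\|Q/n-S_2\|_F$ are at most $K^{O(D)}/\Lambda$. Also $\|\hat H/n-H\|\le\zeta$.*

*(b) If $M+U\in R(M,\Delta)$, then*

$$\big|C(M+U)-C(M)+2\langle b,U\rangle-nU^\top HU\big|\le\zeta n\Delta^2 .$$

*Proof:* (a) Let $v$ be a unit vector, and let $c$ be right-continuous on $[-w,w]$ with supremum norm and total variation $O(1)$. Then $c$ is a signed mixture of indicators of intervals, of total weight $O(1)$. On $[-3K,3K]$, the function $t^r$ is a signed mixture of indicators of half-lines, of total weight $K^{O(D)}$.

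The map $a$ is affine and $\|a(\bar p)\|\le3K$, so we may integrate Lemma 5 against these two mixtures. Replacing $a(\bar p)$ by $a(p)$ costs a further $(N/n)K^{O(D)}w$. Thus

$$\Big|\frac1n\sum_{p\in P_{ij}}c(s(p))\langle a(p),v\rangle^r-S_r[v]\int_{-w}^wc\Big|\le K^{O(D)}\Lambda^{-3}w .$$

For $Q$, take $c=1$, divide by $2w$ and use (4). For $T_r$, take $c(s)=c_r(s/h)$ and divide by $h$. By (7), $\Lambda/K^{O(1)}\le w/h\le K^{O(1)}\Lambda^2$. The upper bound makes the error $K^{O(D)}/\Lambda$. The lower bound and Lemma 3(i) give $\int_{|s|>w/h}|c_r|\le K^{O(1)}/\Lambda$, and (4) applies again. The claim about $\hat H$ follows because $|n_i/n-\Pr(V_i)|\le\sqrt\xi+\xi$.

(b) Let $t=\langle a(\bar p),u_{ij}\rangle$. Then $|t|\le5K\Delta\le w$, and

$$g(s,t)=2\int_0^{5K\Delta}\big(\mathbf 1[0\le s<z,\ t<-z]+\mathbf 1[-z<s<0,\ t>z]\big)\,dz .$$

Sum over the layer, divide by $n$ and apply Lemma 5. The main term is $2\int_0^\infty z\,\nu(|t|>z)\,dz=\int t^2d\nu$, and the error is at most $20K\Delta\Lambda^{-3}w$. Since $g$ is $2$-Lipschitz in $t$, replacing $\bar p$ by $p$ costs $(N/n)K^{O(1)}w\Delta$. So $G_{ij}(u_{ij})/n$ is within $K^{O(1)}\Lambda^{-2}\Delta^2$ of $S_2[u_{ij}]$. Now use Lemma 2 with the bounds on $N$, $N'$ and $n_i$. $\square$

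**Lemma 7** *There is an absolute constant $\gamma_1\ge6$ such that, if $M$ is $(K,\kappa)$-regular with $\kappa\ge1$ and $D\ge\gamma_1\kappa$, then $A\succeq nI/(2K)$ and $\tau\le\zeta n\Delta^2$.*

*Proof:* Fix a layer. If $\mu>0$, take the image of $\nu/\mu$ under $a$, complete it to a probability measure by an atom at $0$, and symmetrize it. By (5), Fact 2 applies and gives $\mathrm{sos}(S_D)\le\mu(\gamma\sigma\sqrt D)^D$. This also holds if $\mu=0$. Lemmas 3(iii) and 6(a) then yield, for an absolute $\gamma_0\ge1$ and $h\in[\rho/K^2,K\rho]$,

$$\mathrm{sos}(T_D)/n\le\mu\big(\gamma_0\sigma/\sqrt D\big)^D+K^{O(D)}/\Lambda .$$

For each $\rho$, choose the power of two $h/\rho$ between $\gamma_0\sigma/\sqrt D$ and twice that value. It lies in $[K^{-2},K]$ if $\gamma_1\ge4\gamma_0^2$. Up to errors $K^{O(D)}\rho^2/\Lambda$, the terms $r=0$ and $r=D$ of $E(h,\rho)/n$ are $O(\mu h^2)$. All other terms vanish up to such errors, by Lemmas 3(ii) and 6(a). Consequently

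$$\eta_{ij}/n\le O(\mu_{ij}\sigma_{ij}^2/D)+K^{O(D)}/\Lambda .$$

For large $\gamma_1$, (5) gives $A/n\succeq\frac34H-2\zeta I\succeq I/(2K)$. Taking all $u_i$ of unit length in (5) gives $\sum\mu_{ij}\sigma_{ij}^2\le\kappa$. So $\sum\eta_{ij}=O(n)$, and the bound on $\tau$ follows. $\square$

**Theorem 3** *Let $\kappa\ge1$ and $0<\epsilon\le1$. Let $D$ be the least even integer with $D\ge\gamma_1\kappa$, and let $K\ge\max(k,d,D,1/\epsilon)$, so that $\Lambda=K^{O(\kappa)}$. Draw $n\ge\Lambda^{13}$ points independently from a $K$-smooth density. With probability at least $1-1/n$, the following holds for all $M$ simultaneously.*

*If every center set in $R(M,1/K)$ is $(K,\kappa)$-regular and $\|b(M)\|\le n\Lambda^{-7}$, then Algorithm 1 finds a maximal region in $O(nkd)$ time and returns $\beta$ with*

$$0\le C(M_\infty)-\beta\le\epsilon\cdot\mathrm{drop}(M)+\Lambda^{12}\,\frac{\log^2n}{n}.$$

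*Proof:* The radius chosen in line 1 satisfies (6). Write $b=b(M)$, $H=H(M)$ and $\|V\|_H^2=V^\top HV$. Put

$$\delta=\zeta n\Delta^2,\qquad U^*=H^{-1}b/n,\qquad C_0=C(M)-\langle b,U^*\rangle .$$

Then $\|U^*\|\le\Delta/20$ and $C(M)-C_0\le n\Delta^2/(400K)$. Lemma 6(b) becomes

$$\big|C(M+U)-C_0-n\|U-U^*\|_H^2\big|\le\delta\qquad(\|U\|\le\Delta). \tag{8}$$

*The Newton step.* By Lemma 6(a), $\hat H\succeq nI/(2K)$, so $U_Z=Z-M$ has length at most $\Delta/10$. In particular $Z$ is regular, and by Lemma 5 the algorithm reaches line 6. From $H(U_Z-U^*)=(H-\hat H/n)U_Z$ we get $\|U_Z-U^*\|\le K\zeta\Delta$. Hence (8) gives

$$C_0-\delta\le C(Z)\le C_0+2\delta .$$

Let $V$ have length $\sqrt\zeta\Delta$ and the direction of $b(Z)$. By (8), and by (1) at $Z$,

$$C_0-\delta\le C(Z+V)\le C(Z)-2\sqrt\zeta\Delta\|b(Z)\|+\delta .$$

Therefore $\|b(Z)\|\le2\sqrt\zeta\,n\Delta$.

*The test.* By Lemma 7 at $Z$, the left side of (3) is at least $n\Delta^2\big(\frac1{2K}-4\sqrt\zeta-\zeta\big)$. The right side is at most $n\Delta^2\big(\frac1{400K}+\zeta\big)$. So the test succeeds, and

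$$C(M_\infty)\ge\beta\ge C(Z)-2K\|b(Z)\|^2/n-\delta\ge C_0-(8K+2)\delta .$$

*The final cost.* On the sphere $\|U\|=\Delta/2$, (8) gives $C(M+U)\ge C_0+n\Delta^2/(5K)-\delta>C(M)$. By Lemma 1, $\|M_\infty-M\|\le\Delta/2$. Let $Y=M_\infty-M-U^*$. Then (8) applies to both $M_\infty$ and $M_\infty+Y/K$. Combining it with (1) at $M_\infty$, where the linear term is zero, we find

$$\frac{2n}K\|Y\|_H^2-2\delta\le C(M_\infty+Y/K)-C(M_\infty)\le\frac n{K^2}\|Y\|^2\le\frac nK\|Y\|_H^2 .$$

Thus $n\|Y\|_H^2\le2K\delta$, and (8) gives $C(M_\infty)\le C_0+(2K+1)\delta$.

Altogether $C(M_\infty)-\beta\le11K\zeta n\Delta^2$. Since $\mathrm{drop}(M)\ge\|b\|^2/n$,

$$n\Delta^2\le400K^2\,\mathrm{drop}(M)+\Lambda^{12}\log^2n/n .$$

The theorem follows from $4400K^3\zeta\le1/K\le\epsilon$. $\square$

For a fixed density, the only substantial hypothesis is positive curvature.

**Corollary 1** *Fix a compactly supported $C^2$ density. Let $M^*$ have distinct centers, each the mean of its Voronoi cell, and suppose $H(M^*)$ is positive definite. For every $\epsilon>0$ there are parameters $K,D$ and a neighborhood of $M^*$, all independent of $n$, with the following property. With probability tending to one, Algorithm 1 succeeds at every $M$ in the neighborhood, with error at most $\epsilon\cdot\mathrm{drop}(M)+O(\log^2n/n)$. The implied constant depends on the density, $M^*$ and $\epsilon$.*

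*Proof:* Parametrize nearby bisectors over those of $M^*$. The points of a bisector that are equally distant from a third center have surface measure zero, so $H$ is continuous at $M^*$ by dominated convergence. The masses and supports of the $\nu_{ij}$ are locally bounded. Hence a neighborhood of $M^*$ is $(K,\kappa)$-regular for some fixed $\kappa$ and all large $K$.

Apply Fact 1 to cells cut by coordinate halfspaces, and integrate. This shows that $b(M)/n$ converges uniformly in probability to $\big(\int_{V_i}(x-m_i)\omega\big)_i$, which is continuous and vanishes at $M^*$. So Theorem 3 applies on a smaller neighborhood. $\square$

A curvature hypothesis is needed. Suppose $M$ is spread and $H(M)$ has an eigenvalue at most $-1/K$. Scale an eigenvector $U$ so that $M+U$ lies on the boundary of $R(M,\Delta)$, with $\langle b,U\rangle\ge0$. Lemma 6(b) gives $C(M+U)<C(M)$. Thus no $R(M,\Delta)$ in the range (6) is a maximal region.

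### 5.3 Results on Gaussian Mixtures

Fix $\alpha>0$ and $k=2$. Draw $P$ from $\omega_0=\frac12\mathcal N(\alpha e_1,I_d)+\frac12\mathcal N(-\alpha e_1,I_d)$. Put $m=\mathbb E|\mathcal N(\alpha,1)|$ and $M^*=(me_1,-me_1)$. In this subsection, constants may depend on $\alpha$.

**Theorem 4** *There is $c=c(\alpha)$ such that the following holds. Let $0<\epsilon\le1$, $d\ge c$, $W=(d\log n/\epsilon)^c$ and $n\ge W^2$. With probability at least $1-3/n$, every $M\in R(M^*,1/c)$ satisfies:*

*(a) If $\mathrm{step}(M)\le1/W$, then Algorithm 1, with suitable parameters, succeeds in $O(nd)$ time with error at most $\epsilon\cdot\mathrm{drop}(M)+W/n$.*

*(b) If $\mathrm{step}(M)\ge cd\log n/n$, then $f(\Delta)\le0$ for every $\Delta>0$ and every partition with means $M$.*

*Proof:* (a) Let $\phi$ and $\Phi$ be the standard normal density and distribution function. At $M^*$, the measure $\nu$ is $\phi(\alpha)/(2m)$ times the standard Gaussian on $e_1^\perp$. Writing $\perp$ for projection onto that hyperplane,

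$$U^\top HU=\tfrac12\|U\|^2-\frac{\phi(\alpha)}{2m}\Big(\|(u_1-u_2)^\perp\|^2+m^2\langle e_1,u_1+u_2\rangle^2\Big).$$

So $\lambda_{\min}(H)=\frac12-\phi(\alpha)\max(1/m,m)$. This is positive, because

$$m=2\phi(\alpha)+\alpha(2\Phi(\alpha)-1)>2\phi(\alpha),\qquad m\,\phi(\alpha)\le\sqrt{1+\alpha^2}\,\phi(\alpha)\le(2\pi)^{-1/2}<\tfrac12 .$$

For a nearby $M$ with bisector $\langle\theta,x\rangle=t$, $\|\theta\|=1$, the measure $\nu$ is a sum of two Gaussian measures. They have covariance $I-\theta\theta^\top$, masses $\phi(t\mp\alpha\theta_1)/(2\|m_1-m_2\|)$, and means equal to the projections of $\pm\alpha e_1$ onto the bisector. The cell probabilities are $\frac12\sum_\pm\Phi(t\mp\alpha\theta_1)$ and its complement. So $H$ is Lipschitz near $M^*$ in operator norm, uniformly in $d$. Under each component and for unit $v$, the variable $\langle a,v\rangle$ has bounded mean and variance at most $2$. Thus (5) holds with $\sigma=3$ and $\mu,\kappa=O(1)$, on a neighborhood whose radius depends only on $\alpha$.

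Multiply $\omega_0$ by a smooth radial cutoff that equals $1$ up to radius $\alpha+\sqrt d+2\sqrt{\log n}$ and vanishes beyond twice that radius, and normalize. The resulting density is at most $\omega_0/(1-n^{-2})$ and is within total variation distance $n^{-2}$ of $\omega_0$. Regularity therefore persists with slightly changed constants, and the two samples can be coupled to agree with probability at least $1-1/n$. The new density is $K$-smooth when $K$ is a large constant times $d\log n/\epsilon$. For large $c$ we have $\Lambda^{12}\log^2n\le\Lambda^{13}\le W$, and Theorem 3 applies.

(b) Suppose $f(\Delta)>0$. Then $R(M,\Delta)$ is a maximal region, so $\Delta\ge\mathrm{step}(M)$. Every term $y_p(\Delta)-y_p(0)$ is nonnegative. If $d'(p)\le d_1(p)+\Delta$, the term is at least $2d_1(p)\Delta+\Delta^2$. When $\Delta\ge\|m_1-m_2\|$, this applies to all points and gives $f(\Delta)\le0$, a contradiction.

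Otherwise $\Delta=O(1)$. Consider the points of norm at least $\sqrt d/2$ within distance $\Delta/2$ of the bisector. The coordinates orthogonal to $e_1$ and $\theta$ are standard normal and independent of $\langle\theta,x\rangle$, so for large $d$ this set has probability $\Omega(\Delta)$. Apply Fact 1 to slabs with the fixed ball removed. Since $\Delta\ge cd\log n/n$, the set contains $\Omega(n\Delta)$ data points. Each has $d'(p)\le d_1(p)+\Delta$ and $d_1(p)\ge\sqrt d/4$. Hence $f(\Delta)\le n\Delta^2(1-\Omega(\sqrt d))<0$, again a contradiction. $\square$

## 6 Related Work

Maximal regions, Lemma 1, the function $f$ and the pruning scheme are due to Zhang, Dai and Tung [18], who later adapted the approach to the EM algorithm [19]. Theirs is the closest earlier result known to us. Bubeck, Meilă and von Luxburg [2] establish stable regions for certain one-dimensional Gaussian mixtures.

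Convergence of the $k$-means algorithm has been proved under separation, stability or margin assumptions on a target solution [11, 12, 17]. Theorem 2 instead has a hypothesis that can be checked without knowing a target solution. The nondegeneracy condition under which we prove that it succeeds is the one in Pollard's central limit theorem [16].

Convex relaxations give lower bounds on the global optimum [3], and can certify that all good clusterings are close to a given one [15]. A lower bound on the global optimum never exceeds the best cost found, so it cannot single out a run heading for an inferior local optimum. Restricting work to points near boundaries is familiar from exact accelerations such as [6]. Lyu, Xiao and Jia [14] use it to certify optimality against two-point reassignments.

Several of our tools come from other areas. The mollification in Lemma 3 follows [5, 9]. Combining polynomial bounds with checks on empirical moments is a method of testable learning [7]. Sum-of-squares certificates for moments were developed in [8, 10], and Fact 2 supplies them for all subgaussian distributions. Verifying a neighborhood of a Newton step is in the spirit of the Newton–Kantorovich theorem, although the empirical cost here is not differentiable.

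## 7 Conclusion

We found the sharp constant for the maximal region test of Zhang, Dai and Tung, and gave a new test that is valid on all data. On large samples from smooth, compactly supported densities, the new test succeeds near every nondegenerate local optimum and predicts the final cost almost exactly. These results are theoretical: the constants are large, and we have not evaluated Algorithm 1 experimentally. We do not know whether the sample size must depend exponentially on $\kappa$.
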